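# Stable Minima and Operator Multipliers in Partially Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Ritter [17] based a duality theory for least elements of vector-valued programs on a Kuhn–Tucker theorem with positive operators as multipliers. His main assumption on the objective space $Y$ was that it be reflexive and ordered by a closed normal cone. In this generality the theorem is false. Later work has either assumed an order complete lattice (see [22, 5]) or dealt with subgradients of convex operators [21, 6, 3, 15].

We consider continuously differentiable programs, convex or not, and optimal solutions which satisfy a constraint qualification and persist under small changes of the right hand side. For such solutions reflexivity is exactly the right hypothesis: multipliers exist for every closed normal cone in $Y$ if and only if $Y$ is reflexive. For each individual closed normal cone we find the necessary and sufficient condition for programs with separable constraint spaces. If $Y$ is separable, the same condition decides the question for arbitrary constraint spaces, and it says that $Y$ is the range of a positive projection on its order-convex hull in $Y^{**}$.

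The method also gives converses to Lindenstrauss's theorem on Lipschitz retracts [13]. A separable Banach space is 1-complemented in its bidual if and only if it is 1-complemented in every Banach space of which it is a nonexpansive retract. The corresponding statement for bounded projections and Lipschitz retracts is proved for separable spaces with the bounded approximation property and for spaces with separable dual.

## 1. Statement of the Problem

All spaces are real. Let $Y$ be a Banach space ordered by a closed convex cone $K_0$. Throughout, $K_0$ is *normal*: the norm of the sum of two unit vectors of $K_0$ is bounded away from zero. We do not assume that $K_0$ has interior points or spans $Y$.

An element of $Y^{**}$ is called positive if it is nonnegative on all positive functionals in $Y^*$. This ordering extends that of $Y$. By Krein's theorem [18, V.3] there is a constant $c$ such that every $\phi\in Y^*$ is a difference of positive functionals $\phi_1,\phi_2$ with $\|\phi_1\|+\|\phi_2\|\le c\|\phi\|$. Consequently, in $Y^{**}$,

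$$a\le w\le b\quad\text{implies}\quad \|w\|\le c\max(\|a\|,\|b\|).\tag{1}$$

In particular the ordering of $Y^{**}$ is antisymmetric and its intervals are weak\* compact. The *order-convex hull* of $Y$ is the subspace

$$\hat Y=\{w\in Y^{**}\mid a\le w\le b\text{ for some }a,b\in Y\}.$$

If $K_0$ has interior points, then $\hat Y=Y^{**}$.

Let $X$ and $Z$ be Banach spaces, and let $Z$ be ordered by a closed convex cone $K$ with interior points. We write $z>0$ if $z$ is interior to $K$. Several constraints $g_1,\dots,g_m$ are covered by taking products for $Z$ and $K$. A *program* consists of an open set $D\subset X$ and continuously Fréchet differentiable mappings $F:D\to Y$ and $g:D\to Z$. For $z\in Z$ the primal problem PP$(z)$ is:

Find $\bar x\in D$ with $g(\bar x)\ge z$ such that $F(x)\ge F(\bar x)$ whenever $x\in D$ and $g(x)\ge z$.

Such an $\bar x$ is called an optimal solution. Let $x_0$ be an optimal solution of PP$(0)$. A *multiplier* at $x_0$ is a bounded linear operator $T:Z\to Y$ with

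$$T(K)\subset K_0,\qquad T\circ g'(x_0)=F'(x_0),\qquad Tg(x_0)=0.\tag{2}$$

**Constraint Qualification.** There is an $h_0\in X$ with $g(x_0)+g'(x_0)h_0>0$.

This implies the constraint qualification of [17], since a positive operator into $Y$ which vanishes at an interior point is zero. Conversely, if $K_0\neq\{0\}$, it follows by separation from the hypotheses of [17, Theorem (1.1)]. These include the requirement that each $g_j$ be inactive or have a surjective derivative, which we shall not need.

These hypotheses alone do not yield a multiplier. Let $X=Y=\mathbb R^3$, let $F$ be the identity, and let

$$g(t,a,b)=(t+a,\ t-a,\ t+b,\ t-b),\qquad K=\mathbb R^4_+,\qquad K_0=g^{-1}(K).$$

Then $0$ is optimal. The columns $y_1,\dots,y_4\in K_0$ of a multiplier would satisfy

$$y_1-y_2=(0,1,0),\qquad y_3-y_4=(0,0,1),\qquad y_1+y_2+y_3+y_4=(1,0,0).$$

The first two equations force the first coordinates of $y_1+y_2$ and of $y_3+y_4$ to be at least $1$, which contradicts the third. Thus part 1 of Theorem (1.1) and Theorem (2.2) of [17] need a further assumption. The obstruction is classical, and it occurs for every closed, pointed, generating cone in finite dimensions which is not a lattice cone [14, 1].

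We assume instead that the existence of a least element does not depend on the exact value of the right hand side, as happens for the polyhedra studied in [4].

**Stability.** The solution $x_0$ is *stable* if for all $z$ near $0$ the problem PP$(z)$ has an optimal solution $x(z)$, with $x(0)=x_0$ and $x(z)\to x_0$ as $z\to0$.

We say that *the multiplier rule holds* for a class of programs if there is a multiplier at every stable optimal solution which satisfies the constraint qualification. Our problem is to determine the ordered spaces $Y$ for which this is so.

By a *linear inequality* we mean a condition $\sum_j\lambda_jx_j\le b$ in finitely many unknowns $x_j$, with real $\lambda_j$ and $b\in Y$. An equation counts as two inequalities. We shall compare the following properties of $(Y,K_0)$.

**(A)** The multiplier rule holds for all programs with separable $Z$.

**(A′)** The multiplier rule holds for all programs.

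**(B)** Every countable system of linear inequalities which has a solution in $\hat Y$ has a solution in $Y$.

**(B′)** There is a positive linear projection of $\hat Y$ onto $Y$.

The main result, Theorem (3.4), states that (A) and (B) are always equivalent, and that all four properties are equivalent if $Y$ is *weakly Lindelöf*, that is, Lindelöf in its weak topology. Separable spaces are weakly Lindelöf, and so are all weakly compactly generated spaces [19].

We shall use the following results of James [8] and Lindenstrauss [13] (see also [2, Theorem 7.2]).

**Theorem (1.1).** *Let $V$ be a Banach space.*

1. *If $V$ is not reflexive, some $f\in V^*$ does not attain its norm on the unit ball.*

2. *If $V$ is a subspace of a Banach space $W$ and there is a retraction of $W$ onto $V$ with Lipschitz constant $\lambda$, then there is a linear operator $W\to V^{**}$ of norm at most $\lambda$ which is the identity on $V$.*

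## 2. The Multiplier Theorems

A stable solution always has a multiplier with values in $\hat Y$. We obtain it by averaging difference quotients of the optimal value with an invariant mean. This device comes from the proof of Lindenstrauss's theorem in [2]. For related generalized derivatives of Lipschitz mappings see [16].

**Theorem (2.1).** *Let $x_0$ be a stable optimal solution which satisfies the constraint qualification. Then there are a positive bounded linear operator $\hat T:Z\to Y^{**}$ and an element $u\in Y$ such that*

$$\hat T\circ g'(x_0)=F'(x_0),\qquad \hat Tg(x_0)=0,\qquad \pm\hat Tw\le\|w\|u\quad(w\in Z).$$

*Proof.* Put $A=g'(x_0)$, $B=F'(x_0)$, $g_0=g(x_0)$, $v(z)=F(x(z))$, and

$$\Delta(z,t,w)=\frac{v(z+tw)-v(z)}{t}.$$

Below, $o(1)$ denotes a vector whose norm tends to zero as $z\to0$ and $t\to0+$, the other data being fixed.

Suppose that $w<\lambda g_0+Ah$, where $h\in X$ and $\lambda$ is any real number. Since $g'$ is continuous and $x(z)\to x_0$,

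$$g(x(z)+th)-z-tw=(1-\lambda t)\big(g(x(z))-z\big)+t\big(\lambda g_0+Ah-w+o(1)\big).$$

Both terms on the right lie in $K$ for small $z$ and $t$. So $x(z)+th$ is feasible for PP$(z+tw)$, and $v(z+tw)\le F(x(z)+th)$. This proves

$$\Delta(z,t,w)\le Bh+o(1)\qquad\text{if }w<\lambda g_0+Ah.\tag{3}$$

Choose $\mu>0$ such that $w<\mu\|w\|(g_0+Ah_0)$ for all $w\ne0$, and put $u=\mu Bh_0$. Since $-\Delta(z,t,w)=\Delta(z+tw,t,-w)$, we obtain from (3)

$$\pm\Delta(z,t,w)\le\|w\|u+o(1).\tag{4}$$

Fix a free ultrafilter on the positive integers. For $p,w\in Z$ the vectors $\Delta(p/n,1/n,w)$ are defined for large $n$, and they are bounded by (1) and (4). Let $\Psi(p,w)\in Y^{**}$ be their weak\* limit along the ultrafilter. Then $\pm\Psi(p,w)\le\|w\|u$ and

$$\Psi(p,w+w')=\Psi(p+w',w)+\Psi(p,w').$$

Let $\mathfrak m$ be a translation invariant mean on the bounded real functions on the abelian group $Z$. Define

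$$(\hat Tw)(\phi)=\mathfrak m\big(p\mapsto\Psi(p,w)(\phi)\big),\qquad\phi\in Y^*.$$

Then $\hat T$ is additive and $\pm\hat Tw\le\|w\|u$. By (1) it is continuous, hence linear.

By (3), $\hat Tw\le Bh$ whenever $w<\lambda g_0+Ah$. By continuity the same holds whenever $w\le\lambda g_0+Ah$. Taking $\lambda=0$ and $h=0$ shows that $\hat T$ is positive. Taking $\lambda=0$ and $w=Ah$ gives $\hat TAh\le Bh$ for all $h$, so $\hat TA=B$. Taking $h=0$, $\lambda=\pm1$ and $w=\pm g_0$ gives $\hat Tg_0=0$. ∎

**Theorem (2.2).** 1. *(B′) implies (A′). In particular, the multiplier rule holds for all programs if $Y$ is reflexive.*

2. *(B) implies (A).*

*Proof.* 1. If $P$ is the projection, then $T=P\hat T$ satisfies (2). It is bounded by (1), because $\pm Tw\le\|w\|u$.

2. Choose a countable additive subgroup $G$ of $Z$ which contains $g(x_0)$ and dense subsets of $Z$, of $K$ and of the range $R$ of $g'(x_0)$. Consider the following countable system in unknowns $y_z$, $z\in G$:

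$$y_{z+z'}=y_z+y_{z'},\qquad\pm y_z\le\|z\|u,\qquad y_{g(x_0)}=0,$$

$$y_z\ge0\quad(z\in G\cap K),\qquad y_z=\hat Tz\quad(z\in G\cap R).$$

The right hand sides lie in $Y$, since $\hat T(R)\subset Y$. The system has the solution $y_z=\hat Tz$ in $\hat Y$, and hence a solution in $Y$. By (1), the latter extends from $G$ to a bounded linear operator on $Z$. This operator satisfies (2) by density. ∎

Property (B′) also holds if $Y$ is the dual of an ordered Banach space and carries the dual ordering, for then restriction to the predual is a positive projection.

We can now give a corrected form of Ritter's duality theorem. His dual problem asks for a greatest value of $F(x)-Tg(x)$ over all pairs $(x,T)$ with $T\ge0$ and $F'(x)=T\circ g'(x)$. In this convex case one could also apply the subgradient theorems of [6, 3] to the optimal value.

**Corollary (2.3).** *Suppose that (B′) holds, $D=X$, $F$ is convex and $g$ is concave. If $x_0$ is a stable optimal solution which satisfies the constraint qualification, then the dual problem has an optimal solution $(x_0,T)$ with value $F(x_0)$.*

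*Proof.* A multiplier $T$ makes $(x_0,T)$ dual feasible with value $F(x_0)$. For any dual feasible $(x,S)$, convexity gives

$$F(x_0)-F(x)\ge Sg'(x)(x_0-x)\ge Sg(x_0)-Sg(x)\ge-Sg(x).\qquad∎$$

## 3. The Converse Theorems

We shall construct a program whose optimal value passes through a given sequence of approximate multipliers as the perturbation tends to zero. The passage is so slow that the errors it causes can be absorbed by a term with vanishing derivative.

For $0<t<1$ and $n=1,2,\dots$ put

$$\beta(t)=\frac1{\log(1/t)},\qquad \kappa_n(t)=\frac{\operatorname{sech}(n-s)}{\sum_{m\ge1}\operatorname{sech}(m-s)},\qquad\text{where }s=\log\log(1/t).$$

The $\kappa_n(t)$ are positive and sum to $1$. As $t\to0$, $\beta(t)$ and each $\kappa_n(t)$ tend to zero. Since $|\operatorname{sech}'|\le\operatorname{sech}$, we have

$$|t\kappa_n'(t)|\le2\beta(t)\kappa_n(t),\qquad t\beta'(t)=\beta(t)^2.\tag{5}$$

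For a bounded sequence of operators $S_n$, the series $\sum\kappa_n(t)S_n$ and its derivative converge locally uniformly in norm.

**Lemma (3.1).** *Let $Z$ be a Hilbert space, and suppose that some $\sigma\in Z^*$ satisfies $\|z\|\le\sigma(z)$ on $K$. Let $E$ be a closed subspace which contains an interior point of $K$, and let $Q$ be the orthogonal projection onto $E$. Let $S_n:Z\to Y$ be positive bounded operators whose restrictions to $E$ converge in norm to $S_\infty:E\to Y$.*

*Then there is a program with $X=Z$ for which $0$ is a stable optimal solution satisfying the constraint qualification, and*

$$g(0)=0,\qquad g'(0)=Q,\qquad F'(0)=S_\infty Q.$$

*Its multipliers are therefore the positive bounded extensions of $S_\infty$ to $Z$.*

*Proof.* Choose an interior point $z_0\in E$ of $K$ so large that $\pm z\le\|z\|z_0$ for all $z$. Then $\pm S_nz\le\|z\|S_nz_0$, so the $S_n$ are uniformly bounded by (1). Put

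$$S(t)=\sum_n\kappa_n(t)S_n,\qquad u(t)=S(t)z_0.$$

The operators $S(t)$ are positive, and $S(t)Q\to S_\infty Q$ in norm as $t\to0$. By (5),

$$\pm\,tS'(t)z\le2\beta(t)\|z\|\,u(t).\tag{6}$$

Choose $0<\delta<1$ with $3\|\sigma\|(1+2\|z_0\|)\beta(\delta)\le1$. On the ball $\|z\|<\delta$ define $v(0)=0$ and

$$v(z)=S(t)z+3\beta(t)\sigma(z)u(t),\qquad t=\|z\|>0.$$

This mapping is continuous. Away from $0$ it is continuously differentiable, with

$$v'(z)h=S(t)h+3\beta(t)\sigma(h)u(t)+\frac{\langle z,h\rangle}{t}\,N(z),$$

$$N(z)=S'(t)z+3\sigma(z)\big(\beta'(t)u(t)+\beta(t)S'(t)z_0\big).$$

By (5), (6) and the choice of $\delta$,

$$\pm N(z)\le\Big(2\beta(t)+3\|\sigma\|(1+2\|z_0\|)\beta(t)^2\Big)u(t)\le3\beta(t)u(t).$$

This has two consequences. First, by (1),

$$\big\|v'(z)-S(\|z\|)\big\|\to0\qquad\text{as }z\to0.\tag{7}$$

Secondly, for $h\in K$,

$$v'(z)h\ge S(t)h+3\beta(t)\big(\sigma(h)-\|h\|\big)u(t)\ge0.$$

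Applying positive functionals along segments, we conclude that $v(z)\le v(z')$ whenever $z\le z'$ and both points lie in the ball.

Now let

$$g(x)=Qx+\|x-Qx\|^2(x-Qx).$$

This is a continuously differentiable homeomorphism of $Z$ with $g(0)=0$ and $g'(0)=Q$. Put $D=\{x\mid\|g(x)\|<\delta\}$ and $F=v\circ g$. Then $F$ is continuous on $D$ and continuously differentiable away from $0$. By (7),

$$F'(x)=v'(g(x))\,g'(x)\to S_\infty Q\qquad\text{as }x\to0.$$

By the mean value theorem, $F$ is continuously differentiable on all of $D$, and $F'(0)=S_\infty Q$.

Let $\|z\|<\delta$ and $x(z)=g^{-1}(z)$. If $x\in D$ and $g(x)\ge z$, then

$$F(x)=v(g(x))\ge v(z)=F(x(z)).$$

So $x(z)$ is optimal for PP$(z)$, and $0$ is stable. The constraint qualification holds with $h_0=z_0$. ∎

These programs can be made to satisfy the remaining requirements of [17]. To obtain $D=X$, restrict to a small ball and compose with a diffeomorphism of $X$ onto it. To obtain surjective derivatives, introduce a variable $a\in Z$ and use the two constraints $g_1=a$ and $g_2=g(x)-a$. Neither change affects stability, the constraint qualification or the existence of multipliers.

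Our first application shows that Ritter's assumption on the space $Y$ cannot be weakened. The choice of the cone is in the spirit of Konyagin's renorming of nonreflexive spaces [12].

**Theorem (3.2).** *A Banach space $Y$ is reflexive if and only if the multiplier rule holds for every closed normal cone in $Y$ and all programs. If $Y$ is not reflexive, the rule fails for a closed normal cone with interior points and a program with four real variables and four scalar constraints.*

*Proof.* In view of Theorem (2.2), only the last statement needs proof. Write $Y=\mathbb R^2\times V$, where $V$ is not reflexive. Let $f\in V^*$ have norm $1$ and not attain it. Choose $y_n\in V$ with

$$f(y_n)=1,\qquad\|y_n\|=1+\varepsilon_n\le\tfrac32,\qquad\varepsilon_n\to0.$$

Define

$$K_0=\{(s,t,y)\mid t\ge0,\ |f(y)|\le s,\ \|y\|\le s+3t\}.$$

This is a closed convex cone with interior point $u=(1,1,0)$. It is normal, because on $K_0$ the additive function $s+t$ is equivalent to the norm. Put

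$$a_1=(-1,0,0),\quad b_1=(1,0,0),\quad a_2=(0,-1,y_1),\quad b_2=(0,1,y_1).$$

No $\xi=(s,t,y)$ satisfies $a_i\le\xi\le b_i$ for both $i$. Indeed, the inequalities for $i=1$ give $t=0$, and those for $i=2$ give $s=0$ and $f(y)=1$. Then $a_1\le\xi$ gives $\|y\|\le1$, contrary to the choice of $f$.

On the other hand, $\xi_n=(0,0,y_n)$ satisfies $a_i-\varepsilon_nu\le\xi_n\le b_i+\varepsilon_nu$ for $i=1,2$. Take $Z=\mathbb R^4$, $K=\mathbb R^4_+$, $\sigma(z)=z_1+z_2+z_3+z_4$, and

$$q(z)=z_1+z_2-z_3-z_4,\qquad E=\ker q,\qquad Rz=-z_1a_1-z_2a_2+z_3b_1+z_4b_2.$$

The subspace $E$ contains $(1,1,1,1)$. The operators

$$S_nz=Rz+q(z)\xi_n+\varepsilon_n\sigma(z)u$$

are positive and converge to $R$ on $E$. A multiplier for the program of Lemma (3.1) would agree with $R$ on $E$, and so have the form $Tz=Rz+q(z)\xi$. Its positivity would mean that $a_i\le\xi\le b_i$ for $i=1,2$, which is impossible. ∎

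We return to an arbitrary closed normal cone. The next lemma removes the bidual from condition (B).

**Lemma (3.3).** *Suppose that $Y$ has the following property. Let $(\lambda_{kj})_{k,j\ge1}$ be a real matrix with finitely many nonzero entries in each row, and let $y_j^n\in K_0$ satisfy $\|y_j^n\|\le2^{-j}$. If, as $n\to\infty$,*

$$\sum_jy_j^n\ \text{ converges}\qquad\text{and}\qquad\sum_j\lambda_{kj}y_j^n\to b_k\quad\text{for each }k,\tag{8}$$

*then the equations $\sum_j\lambda_{kj}y_j=b_k$ have a solution with all $y_j\in K_0$.*

*Then (B) holds.*

*Proof.* Consider a countable system of inequalities with a solution in $\hat Y$. Subtract from each unknown a lower bound in $Y$ for its value, and introduce slack variables. This gives a system of equations in nonnegative unknowns, with a solution in $\hat Y$. For each of these unknowns $y$, choose an upper bound $u\in Y$ for its value, and add a nonnegative unknown $y'$ and the equation $y+y'=u$.

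It suffices to solve the resulting system in $K_0$. Adding trivial equations if necessary, we write it as $\sum_j\lambda_{kj}y_j=b_k$, where $j,k\ge1$. It includes equations $y_{2i-1}+y_{2i}=u_i$ for all $i$, and it has a nonnegative solution $(\hat y_j)$ in $Y^{**}$.

For each $n$, the vector $(b_1,\dots,b_n)$ lies in the norm closure of the convex cone

$$\Big\{\Big(\sum_j\lambda_{kj}y_j\Big)_{k\le n}\ \Big|\ y_j\in K_0\Big\}.$$

Otherwise there would be $\phi_1,\dots,\phi_n\in Y^*$ such that all $\psi_j=\sum_k\lambda_{kj}\phi_k$ are positive and $\sum_k\phi_k(b_k)<0$. But $\sum_k\phi_k(b_k)=\sum_j\hat y_j(\psi_j)\ge0$.

Hence there are $y^n_j\in K_0$ which satisfy the first $n$ equations up to $1/n$. Since $y^n_{2i-1}+y^n_{2i}\to u_i$, each sequence $(y^n_j)_n$ is bounded by (1). After rescaling each pair of unknowns by a common positive factor, we have $\|y^n_j\|\le2^{-j}$. Then $\sum_jy^n_j$ converges by dominated convergence. Thus (8) holds, and the assumption gives a solution. ∎

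We can now prove the main result. In part 2 the unknowns are determined one at a time, as in the theory of equationally compact algebras [20].

**Theorem (3.4).** *Let $Y$ be a Banach space ordered by a closed normal cone.*

1. *(A) and (B) are equivalent.*

2. *If $Y$ is weakly Lindelöf, in particular if $Y$ is separable, then (A), (A′), (B) and (B′) are equivalent.*

*Proof.* 1. By Theorem (2.2) we need only show that (A) implies (B). Let $\lambda_{kj}$, $y_j^n$ and $b_k$ be as in Lemma (3.3). On the separable Hilbert space $Z=\mathbb R^2\times\ell_2$, with elements $z=(s,t,w)$, define

$$\sigma(z)=2(s+t),\qquad K=\{z\mid\|z\|\le\sigma(z),\ s+w_j\ge0\text{ for all }j\},$$

$$S_nz=\sum_j(s+w_j)\,y^n_j.$$

The $S_n$ are positive, and $(1,0,0)$ is interior to $K$. Let $E$ be the closed span of $(1,0,0)$, $(0,1,0)$ and the vectors $(0,0,(\lambda_{kj})_j)$, $k\ge1$.

By (8) and uniform boundedness, the $S_n$ converge pointwise on $E$. Since $\|S_nz\|\le\sum_j2^{-j}|s+w_j|$, they are equicontinuous on the unit ball of $E$ with its weak topology. This ball is weakly compact, so the convergence on it is uniform.

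Lemma (3.1) and (A) now give a positive operator $T$ which agrees with $\lim S_n$ on $E$. Put $y_j=T(0,0,e_j)$, where $e_j$ is the $j$-th unit vector. Since $T(0,1,0)=0$ and $(0,1,e_j)\in K$, we have $y_j\ge0$. Moreover,

$$\sum_j\lambda_{kj}y_j=T\big(0,0,(\lambda_{kj})_j\big)=b_k.$$

By Lemma (3.3), (B) holds.

2. Since (B′) implies (A′), and (A′) implies (A), it remains to derive (B′) from (B). Introduce an unknown $x_w$ for each $w\in\hat Y$. Let $\Sigma$ consist of all inequalities

$$\sum_i\lambda_ix_{w_i}\le b\qquad\text{for which }b\in Y\text{ and }\sum_i\lambda_iw_i\le b.$$

A solution of $\Sigma$ in $Y$ is a positive linear projection of $\hat Y$ onto $Y$. In $Y^{**}$ there is the solution $x_w=w$.

For each $w$ fix two inequalities $a_w\le x_w\le b_w$ of $\Sigma$, which we call the bounds of $x_w$. They confine $x_w$ to a weak\* compact subset of $\hat Y$, and all inequalities of $\Sigma$ are weak\* closed conditions.

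Consider assignments of values in $Y$ to some of the unknowns which extend to a solution of $\Sigma$ in $Y^{**}$. By compactness, the union of a chain of such assignments is again one. So there is a maximal assignment. Suppose that it omits an unknown $x_{w_0}$, and substitute the assigned values into $\Sigma$.

Let $\Sigma_0$ be a finite set of the resulting inequalities which contains the bounds of $x_{w_0}$ and of every other unknown occurring in it. Let $C(\Sigma_0)$ be the set of those $y\in Y$ for which $\Sigma_0$ has a solution in $Y^{**}$ with $x_{w_0}=y$. This is the intersection of $Y$ with a weak\* compact set, so it is weakly closed.

Any countable union of such sets $\Sigma_0$ has a solution in $\hat Y$, and by (B) one in $Y$. Hence any countably many of the $C(\Sigma_0)$ have a common point. Since $Y$ is weakly Lindelöf, all of them have a common point $y$. By compactness, the assignment can be enlarged by $x_{w_0}=y$. This contradicts maximality, so the maximal assignment solves $\Sigma$ in $Y$. ∎

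We do not know whether (A′) implies (B′) when $Y$ is not weakly Lindelöf.

## 4. Lipschitz Retracts

A subspace is *1-complemented* if it is the range of a linear projection of norm at most $1$. A retraction is *nonexpansive* if its Lipschitz constant is at most $1$.

By Theorem (1.1), a space which is complemented in its bidual is complemented in every Banach space of which it is a Lipschitz retract. The example $c_0\subset\ell_\infty$ of [13] shows that some hypothesis is needed. We prove that, for the spaces specified in Theorem (4.2), this particular hypothesis is necessary.

For this we need a homogeneous version of Lemma (3.1). The mapping $\Omega$ below has the form of the centralizers of Kalton and Peck [10], with a bounded operator-valued coefficient. Lipschitz splittings of nonseparable spaces which cannot be made linear are studied in [7]. The relation of vector-valued limits and means to projections in the bidual is treated in [11].

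**Lemma (4.1).** *Every Banach space $V$ is a nonexpansive retract of a Banach space $W\supset V$ with the following property. If there is a linear projection of $W$ onto $V$ of norm at most $C$, then there is a linear operator $L:\ell_\infty(V)\to V$ such that*

$$\|Lf-y\|\le C\limsup_n\|f(n)-y\|\qquad(f\in\ell_\infty(V),\ y\in V).\tag{9}$$

*Proof.* Put $U=\ell_\infty(V)$ and $S(t)f=\sum_n\kappa_n(t)f(n)$ for $f\in U$. Then $\|S(t)\|\le1$, and $\|tS'(t)\|\le2\beta(t)$ by (5).

Let $I$ be an uncountable set whose cardinality exceeds that of the set of all mappings $U\to V$. Let $H$ be the space of finitely supported families $x=(x_i)_{i\in I}$ in $U$. The function

$$\Phi(t)=\int_0^t\beta\big(\min(\tau,\tfrac13)\big)\,d\tau$$

is convex and strictly increasing. For $x\ne0$ define $M(x)>0$ and $t_i\in[0,\frac13]$ by

$$t_i=\frac{\|x_i\|}{M(x)},\qquad\sum_i\Phi(t_i)=\Phi(\tfrac13).\tag{10}$$

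Thus $M$ is an Orlicz norm on $H$. Define

$$\Omega(x)=\sum_{x_i\ne0}S(t_i)x_i\in V,\qquad\Omega(0)=0.$$

This mapping is positively homogeneous and continuous on every line.

We differentiate along a line $x+\tau h$, denoting derivatives in $\tau$ by dots and omitting indices with $x_i=h_i=0$. The functions $m_i=\|x_i+\tau h_i\|$ and $M=M(x+\tau h)$ are convex in $\tau$, and they are positive except at finitely many points. Away from these points $\Omega$ is locally Lipschitz in $\tau$, and almost everywhere

$$\dot\Omega=\sum_iS(t_i)h_i+\sum_i\Big(\frac{\dot m_i}{m_i}-\frac{\dot M}{M}\Big)\,t_iS'(t_i)(x_i+\tau h_i).$$

The norm of the second sum is at most

$$2\sum_i\beta(t_i)|\dot m_i|+2|\dot M|\sum_i\beta(t_i)t_i.$$

Differentiating (10) gives $\dot M\sum_i\beta(t_i)t_i=\sum_i\beta(t_i)\dot m_i$. Since $|\dot m_i|\le\|h_i\|$, it follows that

$$\Big\|\dot\Omega-\sum_iS(t_i)h_i\Big\|\le4\sum_i\beta(t_i)\|h_i\|.\tag{11}$$

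In particular $\|\dot\Omega\|\le5\sum_i\|h_i\|$, and $\Omega(x+h)-\Omega(x)=\int_0^1\dot\Omega\,d\tau$.

On $V\times H$ define

$$p(y,h)=\sup_{x\in H}\|y+\Omega(x+h)-\Omega(x)\|.$$

This is finite, subadditive, even and positively homogeneous, so it is a seminorm. Also $p(y,0)=\|y\|$. Let $W$ be the completion of the quotient of $V\times H$ by the kernel of $p$. Then $W$ contains $V$ isometrically. The mapping $(y,h)\mapsto y+\Omega(h)$ is nonexpansive for $p$, and it induces a nonexpansive retraction of $W$ onto $V$.

Let $P$ be a linear projection of $W$ onto $V$ with $\|P\|\le C$. For $i\in I$ and $f\in U$, let $L_if=P(0,h)$, where $h$ has the entry $f$ at $i$ and zero elsewhere. By the choice of $I$, infinitely many of the linear operators $L_i$ coincide. Call their common value $L$.

Choose $k$ of these indices, and let $h$ have the entry $f/k$ at each of them and zero elsewhere. Then $Lf-y=P(-y,h)$, so

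$$\|Lf-y\|\le C\,p(-y,h).$$

Put $d=\limsup_n\|f(n)-y\|$ and let $\varepsilon>0$. There is a $\delta>0$ such that

$$\|S(t)f-y\|+4\beta(t)\|f\|\le d+\varepsilon\qquad(0<t\le\delta).$$

By (10), at every point of $H$ at most $N=\Phi(\frac13)/\Phi(\delta)$ of the $t_i$ exceed $\delta$. Integrating (11) therefore gives

$$p(-y,h)\le d+\varepsilon+\frac Nk\big(5\|f\|+\|y\|\big).$$

Letting $k\to\infty$ and then $\varepsilon\to0$ proves (9). ∎

Note that (9) implies $Lf=\lim f(n)$ whenever $f$ converges. In the case of a separable dual below, the use of Mazur's theorem follows an idea of Kalton [9].

**Theorem (4.2).** 1. *For a weakly Lindelöf Banach space $V$, in particular for a separable one, the following are equivalent.*

α) *$V$ is 1-complemented in $V^{**}$.*

β) *$V$ is 1-complemented in every Banach space of which it is a nonexpansive retract.*

γ) *The multiplier rule holds for all programs with $Y=\mathbb R\times V$ and $K_0=\{(t,y)\mid\|y\|\le t\}$.*

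2. *Let $V$ be a separable Banach space which has the bounded approximation property or a separable dual. Then $V$ is complemented in $V^{**}$ if and only if it is complemented in every Banach space of which it is a Lipschitz retract.*

*Proof.* 1. The space $Y$ in γ) is weakly Lindelöf, being the product of a σ-compact space and a Lindelöf space. We have $\hat Y=\mathbb R\times V^{**}$, with positive cone $\{(t,w)\mid\|w\|\le t\}$.

If $P:V^{**}\to V$ is a projection of norm at most $1$, then $(t,w)\mapsto(t,Pw)$ is a positive projection. Conversely, $\pm(0,w)\le(\|w\|,0)$, so a positive projection sends $(0,w)$ to some $(t,y)$ with $\|y\|\le\|w\|$. The mapping $w\mapsto y$ is then a projection of norm at most $1$. Thus α) is equivalent to (B′). By Theorem (3.4) it is also equivalent to γ) and to (B).

By Theorem (1.1), α) implies β). Assume β), so that (9) holds with $C=1$. We verify (B) by means of Lemma (3.3). Write $y^n_j=(\tau^n_j,f_j(n))$. After passing to a subsequence in $n$, we may assume that $\tau_j^n\to\tau_j$ for every $j$. By (9), $\|Lf_j\|\le\tau_j$, so $y_j=(\tau_j,Lf_j)$ lies in $K_0$. Since $L$ is linear and extends the limit, (8) gives $\sum_j\lambda_{kj}y_j=b_k$.

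2. One implication follows from Theorem (1.1). For the other, Lemma (4.1) provides an operator $L$ satisfying (9) for some $C$.

If $V$ has the bounded approximation property, choose uniformly bounded operators $R_n$ of finite rank with $R_ny\to y$ for all $y\in V$. The operators $R_n^{**}$ map $V^{**}$ into $V$, and $Pw=L\big((R_n^{**}w)_n\big)$ is a bounded projection onto $V$.

Now let $V^*$ be separable. Let $B$ be the unit ball of $V^{**}$ with its weak\* topology, and let $B_V$ be the unit ball of $V$. Fix a dense sequence in $V^*$. Cover $B$ by finitely many nonempty open sets on each of which the first $n$ of these functionals vary by less than $1/n$. By Goldstine's theorem, each of these sets contains a point of $B_V$. Combining these points by a partition of unity, we obtain mappings $\psi_n:B\to B_V$, continuous into the norm topology, such that $\psi_n(w)\to w$ weak\* for all $w\in B$.

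For a continuous $\psi:B\to V$ put

$$d\psi(w,w')=\psi\Big(\frac{w+w'}2\Big)-\frac{\psi(w)+\psi(w')}2.$$

The space $C(B\times B,V)$ embeds isometrically in $C(B\times B\times B_{V^*})$, where $B_{V^*}$ is the weak\* compact dual ball. There the sequence $d\psi_n$ is bounded and tends to zero pointwise, hence weakly. Let $(y_l)$ be dense in $B_V$, with $y_1=0$. For each $l$, the vectors $\psi_n(y_l)-y_l$ also tend weakly to zero.

By Mazur's theorem there is, for each $n$, a convex combination $R_n$ of the $\psi_m$ with

$$\|dR_n\|_\infty\le\frac1n,\qquad\|R_n(y_l)-y_l\|\le\frac1n\quad(l\le n).$$

The mapping $P(w)=L\big((R_n(w))_n\big)$ from $B$ to $V$ is bounded, preserves midpoints and fixes every $y_l$, including $0$. It is therefore the restriction of a bounded linear operator $V^{**}\to V$. By density this operator is the identity on $V$. ∎

We have not been able to decide whether part 2 holds for every separable Banach space.
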